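\documentclass[oneside,reqno]{amsart}
\usepackage{amssymb}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{assumption}[thm]{Assumption}
\newtheorem{algo}[thm]{Algorithm}
\newtheorem{example}[thm]{Example}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\res}{res}
\DeclareMathOperator{\cone}{cone}

\begin{document}
\title[The first phase of Dykstra's algorithm for polyhedra]{Sharp bounds on the nonasymptotic phase of an almost cyclic SHQP Dykstra's algorithm for polyhedral problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how long the almost cyclic SHQP Dykstra's algorithm for polyhedra can take to reach its linear rate. The worst case is linear in the initial distance to the feasible set for the plain algorithm and for two classes of SHQP steps, and quadratic if generated halfspaces are used without a safeguard. In the linear case the primal errors are summable, uniformly in the right hand sides of the constraints. A scaling scheme makes the delay polylogarithmic.
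\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

This paper is about the best approximation problem
\begin{equation}\label{eq:BAP}
(BAP)\qquad \min\ \tfrac12\|x-d\|^2\quad\text{s.t.}\quad x\in C:=C_1\cap\cdots\cap C_m,
\end{equation}
where $d$ lies in a real Hilbert space $X$ and the $C_i$ are polyhedra with $C\neq\emptyset$. Its solution is $x^*:=P_C(d)$. We review what is known before describing our results.

\subsection{Dykstra's algorithm and the dual of the BAP}
Write $\delta^*(z,D)=\sup_{x\in D}\langle z,x\rangle$. For $y\in X^m$, let
\begin{equation}\label{eq:v}
x(y):=d-\sum_{i=1}^m y_i,\qquad
v(y):=\tfrac12\|x(y)-x^*\|^2+\sum_{i=1}^m\delta^*(y_i,C_i-x^*).
\end{equation}
Up to an additive constant, $v(y)$ equals $\frac12\|x(y)\|^2+\sum_i\delta^*(y_i,C_i)$, the dual objective of the BAP. Note that $v(y)\ge\frac12\|x(y)-x^*\|^2$ and $v(0)=\frac12\dist(d,C)^2$. Dykstra's algorithm \cite{Dyk83,BD86} minimizes $v$ over one block $y_i$ at a time \cite{Han88,GM89}. The supporting halfspace--quadratic programming (SHQP) step of Pang \cite{Pan16,Pan17} minimizes over several blocks at once, after replacing the corresponding sets by larger polyhedra.

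\subsection{Asymptotic linear convergence}
Eventual linear convergence was proved for halfspaces in \cite{IDP90,DH94} and for polyhedra in \cite{LT93}. Some nonpolyhedral sets are covered in \cite{WP24}. Our starting point is the main result of Pang \cite{Pan17}, which allows almost cyclic orders and SHQP steps. It states that for each instance there are $\delta_2>0$, $\bar k$ and $\rho<1$ such that the dual iterates $y^k$ satisfy
\begin{equation}\label{eq:twophase}
v(y^k)\le v(y^{k-1})-\delta_2\ \text{ if }k<\bar k,\qquad
v(y^k)\le\rho\, v(y^{k-1})\ \text{ if }k>\bar k.
\end{equation}
There, $\delta_2$ comes from a continuity argument and depends on $d$. Neither it nor $\bar k$ is estimated.

\subsection{Nonasymptotic convergence rates}
For the cyclic order, global linear rates are given in \cite{WL14,Yun14}, with factors that depend on the instance through a level set. The $O(1/k)$ bounds on $v(y^k)$ in \cite{BT13,CP15,Pan16} also have instance dependent constants, and give only $O(1/\sqrt k)$ for the primal error. Perkins \cite{Per02} bounds the error a posteriori. Park \cite{Par27} recently found a variational formula for the worst contraction factor of one cycle, and characterized uniform contraction. For polyhedra, uniform contraction fails as soon as some faces of the $C_i$ have no common point (Proposition \ref{prop:dichotomy}). Identification times for other methods are bounded in \cite{NLS17,LY23,DILY26}, in terms of quantities that depend on the solution.

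\subsection{Stalling}
The first phase in \eqref{eq:twophase} does occur. Bauschke, Burachik, Herman and Kaya \cite{BBHK20} showed that for a line and a square the primal iterates can stand still for arbitrarily many cycles. Vestini and Kempf \cite{VK25} compute the length of such an exact stall once it is detected, and skip it. They leave open the slow phases that are not exact stalls, as well as a priori error bounds.

\subsection{Contributions of this paper}
Suppose the $C_i$ are defined by $N$ halfspaces in total, and a cycle has at most $w$ projections. We use a condition number $\kappa$, which depends only on the normals, and a length $\sigma$, which depends on the polyhedra but not on $d$. For this summary let $y^0=0$, $R=\dist(d,C)$ and $x^k=x(y^k)$.
\begin{enumerate}
\item We prove \eqref{eq:twophase} with $\delta_2=\sigma^2/(8w^2\kappa^2)$ and $\rho=1-(1+2w\kappa^2)^{-1}$, for every $d$ (Theorem \ref{thm:two}). Hence $\bar k=O((R/\sigma)^2)$. One SHQP step can make this order attained (Example \ref{ex:quad}).
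\item Suppose the SHQP steps are absent or use only defining halfspaces. Our main result (Theorems \ref{thm:main} and \ref{thm:last}) is
\[
\bar k\le 1+\frac{MR}{\sigma},\qquad \sum_{k\ge1}\|x^k-x^*\|\le MR,\qquad \|x^k-x^*\|\le\frac{MR}{k},
\]
where $M$ depends only on $w$ and the normals. The first two bounds extend to the SHQP steps in (1) under a safeguard on the size of $y$, whose threshold is added to $R$. The orders $R/\sigma$ and $R/k$ are optimal (Example \ref{ex:lin}).
\item A scaling scheme built on plain Dykstra cycles reduces the error to $2^{-n}\kappa R$ in $O(w\kappa^2n^4)$ cycles, whatever the right hand sides are. It reaches the linear phase after a number of cycles polylogarithmic in $R/\sigma$ (Theorem \ref{thm:scale}).
\end{enumerate}
The constants in (1) and (3) are polynomial in $w$ and $\kappa$. Our constant $M$ is at least exponential in $N$, and we do not claim that it is optimal.

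\subsection{Notation}
For integers $l_1\le l_2$, $[l_1,l_2]$ is the set of integers between them. The normal cone of $D$ at $x$ is $N_D(x)$, $\cone\emptyset=\{0\}$, and $\|y\|_1:=\sum_i\|y_i\|$ for $y\in X^m$.

\section{Preliminaries}

\begin{assumption}\label{assm}(Polyhedral setting) The sets $I_1,\dots,I_m$ partition $[1,N]$, and
\[
C_i=\bigcap_{r\in I_i}\mathcal H_r,\qquad \mathcal H_r=\{x:\langle f_r,x\rangle\le c_r\},\qquad\|f_r\|=1,\quad c_r\in\mathbb R.
\]
The boundary of $\mathcal H_r$ is $H_r$. Our statements are invariant under translation, so we may take $x^*=0$. Then $c_r\ge0$ for all $r$, and $\langle d,z\rangle\le0$ for all $z\in C$.
\end{assumption}

\begin{defn}(The constants $\kappa$ and $\sigma$) Let $\kappa\ge1$ be the least number such that
\[
\textstyle\sum_{r\in S}|\mu_r|\le\kappa\big\|\sum_{r\in S}\mu_rf_r\big\|
\]
for all reals $\mu_r$ whenever $(f_r)_{r\in S}$ is linearly independent. For $T\subset[1,N]$, let $F_T:=C\cap\bigcap_{r\in T}H_r$ and
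\[
\res_T(x):=\max\Big\{0,\ \max_{r\in[1,N]}(\langle f_r,x\rangle-c_r),\ \max_{r\in T}(c_r-\langle f_r,x\rangle)\Big\}.
\]
Let $\sigma:=\min\{\inf_x\res_T(x):F_T=\emptyset\}$, with $\sigma=\infty$ if no $F_T$ is empty. We say that $y$ is \emph{supported on} $T$ if $y_i\in\cone\{f_r:r\in T\cap I_i\}$ for all $i$.
\end{defn}

Each infimum above is the value of a finite dimensional linear program and is attained, so $\sigma>0$. Multiplying all the $c_r$ by $a>0$ multiplies $\sigma$ by $a$. If $\sigma$ is finite, then $\sigma\le\max_r|c_r|$, as one sees by taking $x=0$.

Parts (2) and (3) of the next lemma are versions of results of Hoffman \cite{Hof52} and Yen \cite{Yen95}. We include proofs to fix the constants.

\begin{lem}\label{lem:sens}(Sensitivity of polyhedra)
\begin{enumerate}
\item If $u$ lies in a cone generated by some of the vectors $\pm f_r$, then $u$ is a nonnegative combination of those generators with coefficients summing to at most $\kappa\|u\|$.
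\item If $F_T\ne\emptyset$, then $\dist(x,F_T)\le\kappa\res_T(x)$ for all $x$.
\item Fix $S\subset[1,N]$ and let $D(b)=\{x:\langle f_r,x\rangle\le b_r\text{ for }r\in S\}$. If $D(b)$ and $D(b')$ are nonempty, then $\|P_{D(b)}(z)-P_{D(b')}(z)\|\le\kappa\|b-b'\|_\infty$ for all $z$.
\item If $t\ge0$ and $u\in\cone\{f_r:r\in I_i,\ c_r\le t\}$, then $\langle u,\cdot\rangle$ attains its maximum over $C_i$ at a point of norm at most $\kappa t$.
\end{enumerate}
\end{lem}
\begin{proof}
Part (1) is Carath\'eodory's theorem together with the definition of $\kappa$.

For (2), let $z=P_{F_T}(x)$ and $u=x-z$. Then $u$ is in the cone generated by the $f_r$ with $z\in H_r$ and the $-f_r$ with $r\in T$. Each generator has inner product at most $\res_T(x)$ with $u$. So $\|u\|^2\le\kappa\|u\|\res_T(x)$ by (1).

For (3), let $b(\tau)=(1-\tau)b+\tau b'$ and $p(\tau)=P_{D(b(\tau))}(z)$ for $0\le\tau\le1$. For $T\subset S$ with $(f_r)_{r\in T}$ independent, let $p_T(\tau)$ be the projection of $z$ onto $\{x:\langle f_r,x\rangle=b_r(\tau)\text{ for }r\in T\}$. This point and its multipliers are affine in $\tau$. Hence the $\tau$ for which $p_T(\tau)\in D(b(\tau))$ and the multipliers are nonnegative form a closed interval, on which $p=p_T$. By the KKT conditions and Carath\'eodory's theorem, these finitely many intervals cover all $\tau$. The vector $u=p_T(\tau)-p_T(\tau')$ has the form $\sum_{r\in T}\mu_rf_r$, so
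\[
\|u\|^2=\textstyle\sum_{r\in T}\mu_r(b_r(\tau)-b_r(\tau'))\le\kappa\|u\|\,|\tau-\tau'|\,\|b-b'\|_\infty.
\]
Adding over consecutive intervals gives (3).

For (4), change each $c_r\le t$ in the description of $C_i$ to $0$. The projection of $\tau u$ onto the new set is $0$ for all $\tau>0$. By (3), $q_\tau:=P_{C_i}(\tau u)$ has norm at most $\kappa t$. It also lies in the span of the $f_r$, so it has a cluster point $q\in C_i$ as $\tau\to\infty$. For $z\in C_i$ we have $\langle u-q_\tau/\tau,z-q_\tau\rangle\le0$, and therefore $\langle u,z-q\rangle\le0$.
\end{proof}

\begin{lem}\label{lem:eb}(Error bounds) Let $y\in X^m$ and $x=x(y)$.
\begin{enumerate}
\item If $z\in C$ and $y_i\in N_{C_i}(z)$ for all $i$, then $v(y)\le\frac12\|x-z\|^2$.
\item If $y$ is supported on $T$, then $\|x-x^*\|\le\kappa\res_T(x)$.
\item If $y$ is supported on $T$ and $F_T\neq\emptyset$, then $v(y)\le\frac12\kappa^2\res_T(x)^2$. The condition $F_T\ne\emptyset$ holds whenever $\res_T(x)<\sigma$.
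\end{enumerate}
\end{lem}
\begin{proof}
In (1), $\sum_i\delta^*(y_i,C_i)=\langle d-x,z\rangle\le-\langle x,z\rangle$, which gives the claim. In (2), let $b_r=\langle f_r,x\rangle$ for $r\in T$ and $b_r=\max\{c_r,\langle f_r,x\rangle\}$ for all other $r$. Then $x=P_{D(b)}(d)$ and $\|b-c\|_\infty\le\res_T(x)$, so Lemma \ref{lem:sens}(3) applies. For (3), use (1) with $z=P_{F_T}(x)$ and Lemma \ref{lem:sens}(2).
\end{proof}

\section{Algorithm statement}

We restate the algorithm of \cite{Pan17} in terms of the dual vector.

\begin{algo}\label{alg:main}(Almost cyclic SHQP Dykstra's algorithm) Fix $w\ge m$, and start from $y=y^0$ with $v(y^0)<\infty$.

\noindent01\quad For $k=1,2,\dots$

\noindent02\qquad Choose $w'\le w$ and a surjection $s:[1,w']\to[1,m]$.

\noindent03\qquad For $j=1,\dots,w'$

\noindent04\qquad\quad Projection step: $i\leftarrow s(j)$, $z\leftarrow x(y)+y_i$, $y_i\leftarrow z-P_{C_i}(z)$.

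\noindent05\qquad\quad SHQP step: choose $Q\subset[1,m]$, possibly empty. For $i\in Q$, choose

\noindent\phantom{05}\qquad\quad polyhedra $E_i\supset C_i$ with $\delta^*(y_i,E_i)=\delta^*(y_i,C_i)$.

\noindent06\qquad\quad Replace $(y_i)_{i\in Q}$ by a minimizer of $\frac12\|x(y)\|^2+\sum_{i\in Q}\delta^*(y_i,E_i)$.

\noindent07\qquad End for. Set $y^k\leftarrow y$ and $x^k\leftarrow x(y)$.

\noindent08\quad End for
\end{algo}

A projection step is the case $Q=\{i\}$, $E_i=C_i$ of line 06. So every step, going from $y$ to $y'$ with $x=x(y)$ and $x'=x(y')$, satisfies the optimality conditions
\begin{equation}\label{eq:step}
x'\in E:=\bigcap_{i\in Q}E_i,\qquad y_i'\in N_{E_i}(x')\ \ (i\in Q),\qquad x'=P_E\Big(x+\sum_{i\in Q}y_i\Big).
\end{equation}
A projection step \emph{generates} the halfspace $\{u:\langle y'_i,u-x'\rangle\le0\}\supset C_i$. The \emph{primal iterates} of cycle $k$ are $x^{k-1}$ and the values of $x(y)$ after each step of that cycle.

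Fix $\beta\ge\|y^0\|_1$ and put
\[
R:=\beta+\sqrt{2v(y^0)}.
\]
Thus $R=\dist(d,C)$ when $y^0=0$ and $\beta=0$. We consider three conditions on the SHQP steps.
\begin{enumerate}
\item[(S1)] From the last projection onto $C_i$ in a cycle until the end of that cycle, each $E_i$ is an intersection of halfspaces $\mathcal H_r$, $r\in I_i$, and of halfspaces generated by projections onto $C_i$ in that cycle.
\item[(S2)] An SHQP step is discarded unless $\|y'\|_1\le\max\{\beta,\|y\|_1\}$.
\item[(S3)] Every $E_i$ is an intersection of halfspaces $\mathcal H_r$, $r\in I_i$.
\end{enumerate}
Condition (S3) implies (S1). All three hold when there are no SHQP steps.

\begin{rem}(On condition (S1)) In \cite{Pan17}, \eqref{eq:twophase} is deduced from two local theorems. One requires $E_i$, after the last projection onto $C_i$, to be the halfspace generated by that projection. The other builds every $E_i$ from defining halfspaces and halfspaces generated in the current cycle. Both are cases of (S1). Halfspaces kept from the preceding $q$ cycles are covered by regarding $q+1$ cycles as one. We do not treat unbounded memory.
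\end{rem}

\section{Linear convergence with explicit constants}

We use the following notation for $k\ge1$, with $v_0:=v(y^0)$.
\begin{itemize}
\item $v_k:=v(y^k)$, $\Delta_k:=v_{k-1}-v_k$ and $G_k:=\sum_i\delta^*(y_i^k,C_i)$.
\item $\ell_k$ is the length of the polygonal path through the primal iterates of cycle $k$, and $L_k:=\ell_1+\dots+\ell_k$.
\item $T_k$ is the set of $r$ such that $H_r$ contains a primal iterate of cycle $k$, and $a_k:=\max\{c_r:r\in T_k\}$, with $a_k=0$ if $T_k=\emptyset$.
\end{itemize}
Comparing $\ell_k$ with the distances to the hyperplanes met in a cycle is the method of \cite{IDP90,Pan17}. Lemma \ref{lem:eb} lets us use it far from the solution.

\begin{lem}\label{lem:cycle}(One cycle) We always have
\begin{equation}\label{eq:dec}
\ell_k^2\le4w\Delta_k.
\end{equation}
If (S1) holds, then $y^k$ is supported on $T_k$, $\res_{T_k}(x^k)\le\ell_k$, and
\begin{gather}
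\|x^k\|\le\kappa\ell_k,\qquad a_k\le2\kappa\ell_k,\qquad G_k\le\kappa a_k\|y^k\|_1,\label{eq:cyc}\\
\ell_k<\sigma\ \text{ implies }\ v_k\le\tfrac12\kappa^2\ell_k^2.\label{eq:small}
\end{gather}
\end{lem}
\begin{proof}
In a step as in \eqref{eq:step}, each $i\in Q$ satisfies $\delta^*(y_i,C_i)=\delta^*(y_i,E_i)\ge\langle y_i,x'\rangle$ and $\delta^*(y_i',C_i)\le\delta^*(y_i',E_i)=\langle y_i',x'\rangle$. Hence
\[
v(y)-v(y')\ge\tfrac12\|x\|^2-\tfrac12\|x'\|^2+\langle x'-x,x'\rangle=\tfrac12\|x-x'\|^2.
\]
A cycle has at most $2w$ steps, so the Cauchy--Schwarz inequality gives \eqref{eq:dec}.

Consider the last step of cycle $k$ with $i\in Q$. By \eqref{eq:step} and (S1), $y_i^k$ is a nonnegative combination of vectors $f_r$ with $r\in I_i$ and $x'\in H_r$, and of normals generated from $C_i$ in this cycle. Each generated normal lies in $N_{C_i}(p)$ for a primal iterate $p$ of the cycle. So $y^k$ is supported on $T_k$.

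Every $C_i$, and every $H_r$ with $r\in T_k$, contains a point within $\ell_k$ of $x^k$. Thus $\res_{T_k}(x^k)\le\ell_k$. Lemma \ref{lem:eb} now gives $\|x^k\|\le\kappa\ell_k$ and \eqref{eq:small}. For $r\in T_k$ we get $c_r\le\|x^k\|+\ell_k\le2\kappa\ell_k$. Finally, Lemma \ref{lem:sens}(1) gives $y_i^k=\sum_{r\in T_k\cap I_i}\lambda_rf_r$ with $\lambda_r\ge0$ and $\sum_r\lambda_r\le\kappa\|y_i^k\|$. So $\delta^*(y_i^k,C_i)\le\sum_r\lambda_rc_r\le\kappa a_k\|y_i^k\|$.
\end{proof}

\begin{thm}\label{thm:two}(The two phases) Suppose (S1) holds. Let $\bar k$ be the least $k\ge0$ with $v_k<\sigma^2/(4w)$, and let $\rho=1-(1+2w\kappa^2)^{-1}$.
\begin{enumerate}
\item[(A)] If $1\le k<\bar k$, then $\ell_k\ge\sigma/(\kappa\sqrt{2w})$ and $v_k\le v_{k-1}-\sigma^2/(8w^2\kappa^2)$.
\item[(B)] If $k>\bar k$, then $v_k\le\rho\,v_{k-1}$.
\end{enumerate}
In particular, $\bar k\le1+8w^2\kappa^2v_0/\sigma^2$.
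\end{thm}
\begin{proof}
If $1\le k<\bar k$, then either $\ell_k\ge\sigma$, or \eqref{eq:small} gives $\frac12\kappa^2\ell_k^2\ge v_k\ge\sigma^2/(4w)$. Both cases give the bound on $\ell_k$, and \eqref{eq:dec} gives the rest of (A). The bound on $\bar k$ follows because $v\ge0$.

If $k>\bar k$, then $\ell_k^2\le4wv_{k-1}<\sigma^2$. By \eqref{eq:small} and \eqref{eq:dec}, $v_k\le2w\kappa^2(v_{k-1}-v_k)$, which is (B).
\end{proof}

\section{Nonasymptotic convergence 1: The length of the first phase}

In the first phase, each cycle contributes an amount of order at least $\sigma$ to the length of the primal path. We therefore bound this length independently of the $c_r$. The difficulty is a circularity: the length is controlled by the size of the multipliers, which may in turn grow with the length. The next proof resolves this by observing that $a_k$ takes at most $N$ positive values.

\begin{prop}\label{prop:length}(Length of the primal path) Suppose (S1) holds, and that for some $K\ge\kappa$,
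\begin{equation}\label{eq:growth}
G_k\le Ka_k(\beta+L_k)\quad\text{for all }k\ge1.
\end{equation}
Then $\beta+\sum_{k\ge1}\ell_k\le10\sqrt N\,w\kappa\,(17w\kappa K)^NR$.
\end{prop}
\begin{proof}
Call cycle $k$ \emph{fast} if $v_k\le\kappa^2\ell_k^2$, and \emph{slow} otherwise.

For a fast cycle, \eqref{eq:dec} gives $v_{k-1}\le5w\kappa^2\Delta_k$. If $\Delta_k>0$, then
\[
\ell_k\le2\sqrt{w\Delta_k}\le2\sqrt5\,w\kappa\frac{\Delta_k}{\sqrt{v_{k-1}}}\le4\sqrt5\,w\kappa\big(\sqrt{v_{k-1}}-\sqrt{v_k}\big).
\]
If $\Delta_k=0$, then $\ell_k=0$. So the fast cycles have total length at most $4\sqrt5w\kappa\sqrt{v_0}\le7w\kappa R$.

For a slow cycle, \eqref{eq:cyc} gives $\|x^k\|^2<v_k$. Since $v_k=\frac12\|x^k\|^2+G_k$, we have
\begin{equation}\label{eq:slow}
v_k<2G_k\le2Ka_k(\beta+L_k).
\end{equation}
In particular $a_k>0$. Sort the slow cycles into classes according to the value of $a_k$. There are $p\le N$ classes. Let $k_1<\dots<k_p$ be their first members. By \eqref{eq:dec} and the Cauchy--Schwarz inequality, $\sum_j\ell_{k_j}\le\sqrt{4Nwv_0}\le\sqrt{2Nw}\,R$. So $\beta$, the lengths of the fast cycles and the $\ell_{k_j}$ add up to at most
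\[
B_0:=10\sqrt N\,w\kappa R.
\]

Let $B_j:=\beta+L_{k_j}$ for $1\le j\le p$, and let $B_{p+1}:=\beta+\sum_k\ell_k$. Suppose $k>k_j$ is in the class of $k_j$, and write $a=a_k=a_{k_j}$. By \eqref{eq:cyc} and \eqref{eq:dec},
\[
\ell_k\le2\kappa\ell_k^2/a\le8w\kappa\Delta_k/a.
\]
The $\Delta_k$ with $k>k_j$ sum to at most $v_{k_j}$, which is less than $2KaB_j$ by \eqref{eq:slow}. The factor $a$ cancels, so these later members of the class have total length at most $16w\kappa KB_j$.

A cycle $k\le k_j$ is fast, or the first of its class, or a later member of one of the first $j-1$ classes. Therefore
\[
B_j\le B_0+16w\kappa K\sum_{l=1}^{j-1}B_l\quad\text{for }1\le j\le p+1.
\]
By induction, $B_j\le(1+16w\kappa K)^{j-1}B_0$. Take $j=p+1$.
\end{proof}

It remains to verify \eqref{eq:growth}. This needs an argument under (S3), where an SHQP step can move $y$ a long way while $x(y)$ hardly moves.

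\begin{lem}\label{lem:growth}(Growth of the multipliers) If (S1) and (S2) hold, then \eqref{eq:growth} holds with $K=\kappa$. If (S3) holds, then \eqref{eq:growth} holds with some $K\ge\kappa$ that depends only on $f_1,\dots,f_N$.
\end{lem}
\begin{proof}
A projection step raises $\|y\|_1$ by at most $\|x-x'\|$. So (S2) gives $\|y^k\|_1\le\beta+L_k$, and the first claim follows from \eqref{eq:cyc}.

Assume (S3). Give $\mathbb R^N$ the $1$-norm. We use Hoffman's lemma \cite{Hof52} in the following form: for polyhedral cones $\mathcal A,\mathcal B\subset\mathbb R^N$, there is a constant $\theta$ such that $\dist(\mu,\mathcal A\cap\mathcal B)\le\theta\dist(\mu,\mathcal B)$ for all $\mu\in\mathcal A$.

Let $\Phi\mu:=\sum_r\mu_rf_r$. For $\mu\in\mathbb R^N$, let $O(\mu)$ be the cone of all $z$ such that each $z_r$ is zero or has the same sign as $\mu_r$. There are finitely many cones $O(\mu)\cap\ker\Phi$. Fix a finite set $Z$ containing generators of each. By Hoffman's lemma there is a $K_1$, depending only on $\Phi$, with $\dist(\mu,O(\mu)\cap\ker\Phi)\le K_1\|\Phi\mu\|$ for all $\mu$. Put
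\[
\mathcal K:=\cone\{z\in Z:\textstyle\sum_rc_rz_r\le0\}.
\]

\textbf{Claim:} Suppose some $q\in X$ lies in $H_r$ whenever $\mu_r>0$, and in $\mathcal H_r$ whenever $\mu_r<0$. Then $\dist(\mu,\mathcal K)\le K_1\|\Phi\mu\|$.

Indeed, each $z\in O(\mu)\cap\ker\Phi$ satisfies $\sum_rc_rz_r=\sum_r(c_r-\langle f_r,q\rangle)z_r\le0$. So $O(\mu)\cap\ker\Phi\subset\mathcal K$, and the claim follows.

We now maintain a vector $\lambda\ge0$ with $y_i=\sum_{r\in I_i}\lambda_rf_r$ for all $i$. Since $v_0<\infty$, Lemma \ref{lem:sens}(1) lets us start with $\|\lambda\|_1\le\kappa\beta$. At each step, we change $\lambda$ in two stages.

First, for each $i\in Q$, choose a maximizer $q_i$ of $\langle y_i,\cdot\rangle$ over $C_i$. By line 05 it is also a maximizer over $E_i$. So we can rewrite $y_i$ using only halfspaces of $E_i$ that are tight at $q_i$. The change $\mu$ in $\lambda$ satisfies the claim with $q=q_i$, and $\Phi\mu=0$.

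Second, use \eqref{eq:step} to write each $y_i'$, $i\in Q$, using only halfspaces of $E_i$ that are tight at $x'$. This change $\mu$ satisfies the claim with $q=x'$, and $\|\Phi\mu\|=\|x-x'\|$.

The distance to a convex cone is subadditive. Hence the vector $\lambda^k$ at the end of cycle $k$ satisfies $\dist(\lambda^k,\mathcal K)\le\kappa\beta+K_1L_k$. By construction, $\lambda^k$ vanishes outside $T_k$. Only finitely many cones $\mathcal K$ can occur as $c$ varies. So Hoffman's lemma gives a $K_2$, depending only on $\Phi$, with
\[
\dist(\lambda^k,\mathcal K\cap\mathbb R^N_+)\le K_2(\kappa\beta+K_1L_k).
\]
Since $c\ge0$, every $z\in\mathcal K\cap\mathbb R_+^N$ has $z_r=0$ whenever $c_r>0$. Therefore
\[
G_k\le\sum_rc_r\lambda^k_r\le a_k\sum_{r:\,c_r>0}\lambda^k_r\le a_kK_2(\kappa\beta+K_1L_k).\qedhere
\]
\end{proof}

With $K$ as in Lemma \ref{lem:growth}, define
\begin{equation}\label{eq:M}
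\Gamma:=34w^2\kappa^2K,\qquad M:=\Gamma^{2N+3}.
\end{equation}
These numbers depend only on $w$ and the normals. Under (S2), and in particular for the plain algorithm, $M=(34w^2\kappa^3)^{2N+3}$.

\begin{thm}\label{thm:main}(Linear bound on the first phase) Suppose that (S1) and (S2) hold, or that (S3) holds. Then for all right hand sides with $C\ne\emptyset$, all $d$ and all $y^0$, the index $\bar k$ of Theorem \ref{thm:two} and the iterates satisfy
\[
\bar k\le1+\frac{MR}\sigma,\qquad\sum_{k\ge1}\|x^k-x^*\|\le MR,\qquad v(y^k)\le\frac{MR^2}k\quad(k\ge1).
\]
\end{thm}
\begin{proof}
Proposition \ref{prop:length}, Lemma \ref{lem:growth} and $\sqrt N\le2^N$ give
\begin{equation}\label{eq:B}
\beta+\textstyle\sum_k\ell_k\le B:=\Gamma^{N+1}R.
\end{equation}
By Theorem \ref{thm:two}(A), $\bar k-1\le\kappa\sqrt{2w}\,B/\sigma$. By \eqref{eq:cyc}, $\sum_k\|x^k\|\le\kappa B$. Given $k$, choose $l\in[1,k]$ with $\ell_l\le B/k$. Then \eqref{eq:cyc} and \eqref{eq:growth} give
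\[
v_k\le v_l\le\tfrac12\kappa^2\ell_l^2+2\kappa K\ell_lB\le3\kappa KB^2/k.
\]
Each of $\kappa\sqrt{2w}$, $\kappa$ and $3\kappa K$ is at most $\Gamma$, so the three bounds follow.
\end{proof}

\section{Nonasymptotic convergence 2: The last iterate}

Theorem \ref{thm:main} shows that the average of $x^1,\dots,x^k$ is within $MR/k$ of $x^*$. The errors are not monotone, so a bound for $x^k$ itself needs more. We show that after a short cycle the iterates stay near $x^*$. The statement is in the spirit of Meshulam's theorem on bounded orbits of projections onto affine subspaces \cite{Mes96}. The proof uses a gap between the sizes of the $c_r$, a device familiar from \cite{VY96}. Put $\Lambda:=20w^2\kappa^3$.

\begin{lem}\label{lem:trap}(An invariant region) Suppose (S3) holds. Let $t\ge0$ be such that no $c_r$ satisfies $t<c_r\le\Lambda t$. Put $S=\{r:c_r\le t\}$ and $b=18w^2\kappa^3t$. If $y^k$ is supported on $S$ and $\|x^k\|\le b$, then the same is true with $k+1$ in place of $k$. Moreover, all primal iterates of cycle $k+1$ have norm at most $\Lambda t$.
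\end{lem}
\begin{proof}
Let $\eta=\kappa t$ and $h=2w\eta$. Then $b=9w\kappa^2h$ and $b+h\le\Lambda t$.

Consider a step as in \eqref{eq:step} for which $y$ is supported on $S$. For $i\in Q$, Lemma \ref{lem:sens}(4) gives a maximizer $q_i$ of $\langle y_i,\cdot\rangle$ over $C_i$ with $\|q_i\|\le\eta$. It is also a maximizer over $E_i$. A halfspace tight at $q_i$ has $c_r\le\eta\le\Lambda t$, so its index is in $S$. Thus $y_i$ is a nonnegative combination of normals of halfspaces of $E_i$ with indices in $S$.

Let $\hat E$ be obtained from $E$ by changing $c_r$ to $0$ for $r\in S$, and let $u=\sum_{i\in Q}y_i$. We have just shown that $P_{\hat E}(u)=0$. Let $\hat x=P_{\hat E}(x+u)$ and $g=\|x-\hat x\|$. Firm nonexpansiveness of $P_{\hat E}$ and Lemma \ref{lem:sens}(3) give
\[
\|\hat x\|^2+g^2\le\|x\|^2,\qquad\|x'-\hat x\|\le\eta.
\]
Consequently
\begin{equation}\label{eq:pert}
\|x'\|^2+g^2\le(\|x\|+\eta)^2,\qquad\|x'-x\|\le g+\eta.
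\end{equation}
If in addition $\|x'\|\le\Lambda t$, then every halfspace tight at $x'$ has its index in $S$. By \eqref{eq:step}, $y'$ is then supported on $S$.

Let $x_0=x^k,x_1,\dots,x_n$, with $n\le2w$, be the primal iterates of cycle $k+1$, and let $g_1,\dots,g_n$ be the corresponding values of $g$. Induction on $j$, using \eqref{eq:pert}, shows that $y$ stays supported on $S$ and that
\[
\|x_j\|^2+\textstyle\sum_{l\le j}g_l^2\le(b+j\eta)^2\le(b+h)^2\le(\Lambda t)^2.
\]
Suppose $\|x_n\|>b$. Then $\sum_lg_l^2\le2bh+h^2\le3bh$, and so
\[
\ell_{k+1}\le\sqrt{6wbh}+h=(\sqrt{54}\,w\kappa+1)h\le9w\kappa h.
\]
By \eqref{eq:cyc}, $\|x_n\|\le\kappa\ell_{k+1}\le b$, which is a contradiction.
\end{proof}

\begin{thm}\label{thm:last}(Uniform rate for the last iterate) Suppose (S3) holds, and let $M$ be as in \eqref{eq:M}. Then $\|x^k-x^*\|\le MR/k$ for all $k\ge1$.
\end{thm}
\begin{proof}
By \eqref{eq:B} there is an $l\in[1,k]$ with $\ell_l\le\Gamma^{N+1}R/k$. As $t$ runs over $2\kappa\ell_l\Lambda^j$, $j\in[0,N]$, the $N+1$ intervals $(t,\Lambda t]$ are disjoint. So for one such $t$, the interval contains no $c_r$. By Lemma \ref{lem:cycle}, $y^l$ is supported on $\{r:c_r\le t\}$ and $\|x^l\|\le t$. Repeated use of Lemma \ref{lem:trap} gives $\|x^k\|\le\Lambda t\le2\kappa\Lambda^{N+1}\ell_l$. This is at most $MR/k$, because $2\kappa\le\Gamma$ and $\Lambda\le\Gamma$.
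\end{proof}

\begin{cor}(Least squares lasso) Let $A$ have nonzero columns $A_i$, and let $\xi^*$ minimize $\frac12\|A\xi-d\|^2+\lambda\|\xi\|_1$, where $\lambda>0$. Run almost cyclic coordinate descent from $\xi^0=0$, with an optional exact minimization over any set of coordinates after each step. There are positive constants $M$ and $\sigma_A$, depending only on $A$ and $w$, such that for all $d$ and $\lambda$,
\[
\|A\xi^k-A\xi^*\|\le\frac{M\|A\xi^*\|}{k},\qquad\bar k\le1+\frac{M\|A\xi^*\|}{\lambda\sigma_A}.
\]
\end{cor}
\begin{proof}
As noted in \cite{Pan17,Tib17}, this method is Algorithm \ref{alg:main} with $C_i=\{x:|\langle A_i,x\rangle|\le\lambda\}$, $y_i=\xi_iA_i$ and $E_i=C_i$. So (S3) holds. The normals do not depend on $d$ or $\lambda$, the constant $\sigma$ is proportional to $\lambda$, and $R=\|d-x^*\|=\|A\xi^*\|$.
\end{proof}

\section{Lower bounds}

In the two examples below, the normals are fixed, $y^0=0$, $\beta=0$, and $0<a<1$ is a parameter. In both, $x^*=0$, and $\sigma$ is a fixed positive multiple of $a$ with $\sigma\le a$. Subscripts on $x$ denote coordinates. The first example is a variant of the stalling example in \cite{BBHK20}.

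\begin{example}\label{ex:lin}(The orders $R/\sigma$, $R/k$ and $R^2/k$ are attained) In $\mathbb R^2$, let
\[
C_1=\{x_1\le a,\ x_2\le0\},\qquad C_2=\{x_1\le x_2\},\qquad d=(1,0),
\]
so that $R=1$. Use the order $1,2$ and no SHQP steps. By induction, as long as $(k+1)a\le2$, the two projections in cycle $k$ give $(a,0)$ and $x^k=\frac a2(1,1)$, and
\[
y_1^k=\big(1-\tfrac{(k+1)a}2,\ \tfrac{(k-1)a}2\big),\qquad y_2^k=\tfrac{ka}2(1,-1),\qquad v_k=\tfrac{a^2}4+a\big(1-\tfrac{(k+1)a}2\big).
\]
For these $k$ we have $v_k>\sigma^2/(4w)$, so $\bar k\ge\lfloor2/a\rfloor$. For a given $k$, the choice $a=1/(k+1)$ yields
\[
\|x^k-x^*\|=\frac1{\sqrt2\,(k+1)},\qquad v_k\ge\frac1{2(k+1)}.
\]
\end{example}

\begin{example}\label{ex:quad}(One SHQP step can make the first phase quadratic) In $\mathbb R^3$, let
\[
C_1=\{x_1\le0,\ x_2\le0\},\quad C_2=\{x_3\le x_2\},\quad C_3=\{x_1\ge-a\},\quad d=(1,a,4).
\]
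Then $R^2\le18$. Use the order $1,2,3$. The first three projections give $y_1=(1,a,0)$, $y_2=(0,-2,2)$ and $y_3=0$. Now take an SHQP step with $Q=\{1,3\}$, with $E_3=C_3$, and with the generated halfspace $E_1=\{x_1+ax_2\le0\}$. Condition (S1) holds. The step projects $(1,2+a,2)$ onto $E_1\cap E_3$, and the KKT conditions confirm that
\[
x^1=(-a,1,2),\qquad y_1^1=(a^{-1}+1)(1,a,0),\qquad y_3^1=(a^{-1}-a)(-1,0,0).
\]

Take no further SHQP steps. Suppose a later cycle begins with $y_3=(-\nu,0,0)$, where $\nu\ge a$. The projection onto $C_1$ sets the first coordinate of $x$ to $0$, and the projection onto $C_2$ keeps it. The projection onto $C_3$ sets it to $-a$ and lowers $\nu$ by $a$. Hence
\[
\|x^k-x^*\|\ge a\quad\text{for }1\le k\le a^{-2}.
\]
So $\bar k>a^{-2}$, which is the order of the bound in Theorem \ref{thm:two}. Also $\sum_k\|x^k-x^*\|\to\infty$ as $a\to0$. Thus (S1) alone does not suffice in Theorem \ref{thm:main}, although every step decreases $v$.
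\end{example}

Next we show that, once warm starts are allowed, every family of polyhedra has either no first phase or one of linear length. By a \emph{face} of $C_i$ we mean a nonempty set $C_i\cap\bigcap_{r\in T}H_r$ with $T\subset I_i$.

\begin{prop}\label{prop:dichotomy}(Dichotomy) Fix $C_1,\dots,C_m$ and $w$, and take no SHQP steps.
\begin{enumerate}
\item If every choice of one face from each $C_i$ has a common point, then $v_k\le\rho\,v_{k-1}$ for all $k\ge1$, all $d$ and all $y^0$.
\item Otherwise there are constants $\gamma,\theta>0$ and, for each $\tau\ge1$, a pair $(d,y^0)$ with $R=O(\tau)$ and $v_0=\gamma\tau$ such that $v_k\ge v_0-\theta k$ for all $k$ and all orders. So the worst value of $\bar k$ is of order $R$ as $R\to\infty$.
\end{enumerate}
\end{prop}
\begin{proof}
(1) Let $T\cap I_i$ index the halfspaces of $C_i$ that are tight at the last projection onto $C_i$ in cycle $k$. Then $y^k$ is supported on $T\subset T_k$, and $F_T\ne\emptyset$ by hypothesis. Lemma \ref{lem:eb}(3) gives $v_k\le\frac12\kappa^2\ell_k^2$. Conclude as in Theorem \ref{thm:two}(B).

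(2) Take faces with no common point. Let $u_i$ be the sum of the normals $f_r$ whose hyperplanes cut out the $i$th face. That face is then the set of maximizers of $\langle u_i,\cdot\rangle$ over $C_i$. Translate so that $0$ maximizes $\langle\sum_iu_i,\cdot\rangle$ over $C$. Since $0$ misses one of the faces, $\gamma:=\sum_i\delta^*(u_i,C_i)>0$.

Put $d=\tau\sum_iu_i$, $y^0_i=\tau u_i$ and $\beta=\|y^0\|_1$. Then $x^*=x^0=0$, $v_0=\gamma\tau$ and $R=O(\tau)$. By Lemma \ref{lem:trap} with $t=\max_rc_r$, all primal iterates have norm at most $\Lambda t$. In a projection step, let $q$ be the maximizer for $y_i$ given by Lemma \ref{lem:sens}(4). Then
\[
\delta^*(y_i,C_i)-\delta^*(y_i',C_i)\le\langle y_i-y_i',q\rangle\le\kappa t\|x-x'\|\le2\kappa\Lambda t^2.
\]
So $v_k\ge G_k\ge\gamma\tau-2w\kappa\Lambda t^2k$. Here $\sigma$ is finite, so $\bar k$ is at least of order $\tau$ for large $\tau$. Theorem \ref{thm:main} gives the matching upper bound.
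\end{proof}

\section{Shortening the first phase by scaling}

The lower bounds arise because large multipliers change by small amounts in each cycle. We avoid this by building the multipliers through repeated doubling. The idea is related to continuation for the lasso \cite{FHHT07,XZ13}, where the guarantee in \cite{XZ13} assumes a restricted eigenvalue condition. Cole, Hertrich, Tao and V\'egh \cite{CHTV24} obtained a bound of a similar kind for linear programming by fixing variables. The scheme below accesses the sets only through their projections, since $P_{C_i+u}(z)=u+P_{C_i}(z-u)$. Any upper bound for $\kappa$ may be used in its place.

\begin{algo}\label{alg:scale}(Scaled Dykstra's algorithm) Choose $D>0$ with $D\ge\dist(d,C)$, and let $z_0=d$.

\noindent01\quad For $n=0,1,\dots$

\noindent02\qquad $t\leftarrow2^{-n}D$, $\eta\leftarrow t/(2\kappa(n+2))$, $y\leftarrow0$, and $u_i\leftarrow0$ for all $i$.

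\noindent03\qquad For $j=0,\dots,n+1$

\noindent04\qquad\quad $d_j\leftarrow z_n+2^{j-n-1}(d-z_n)$ and $y\leftarrow2y$.

\noindent05\qquad\quad Starting from $y$, run Algorithm \ref{alg:main} without SHQP steps on the point $d_j$

\noindent\phantom{05}\qquad\quad and the sets $C_i+u_i$, until a cycle has length at most $\eta$.

\noindent06\qquad\quad Let $y$ and $x_j$ be the final iterates, and let $p_i$ be the result of the last

\noindent\phantom{06}\qquad\quad projection onto $C_i+u_i$. Set $u_i\leftarrow u_i+x_j-p_i$ for all $i$.

\noindent07\qquad End for. Set $z_{n+1}\leftarrow x_{n+1}$.

\noindent08\quad End for
\end{algo}

If $d\notin C$, then by Lemma \ref{lem:sens}(2) one can take $D=\kappa\max_i\dist(d,C_i)$. This is at most $\kappa\dist(d,C)$.

\begin{thm}\label{thm:scale}(Polylogarithmic first phase) Rounds $0,\dots,n$ of Algorithm \ref{alg:scale} use at most $13w\kappa^2(n+3)^4$ cycles in total, and
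\[
\|z_{n+1}-x^*\|\le2^{-n-1}D.
\]
If $2^{-n}D\le\sigma/\sqrt w$, then Algorithm \ref{alg:main} for the original problem, started from the final $y$ of round $n$, has $\bar k=0$.
\end{thm}
\begin{proof}
Assume inductively that $\|z_n-x^*\|\le t=2^{-n}D$, which holds for $n=0$. Then $\|d-z_n\|\le2D$, so $\|d_0-z_n\|\le t$.

Line 05 terminates by \eqref{eq:dec} whenever the shifted sets intersect and the starting dual value is finite. This is true for $j=0$. After line 06 we have
\begin{equation}\label{eq:exact}
x_j\in C_i+u_i\quad\text{and}\quad y_i\in N_{C_i+u_i}(x_j)\quad\text{for all }i,
\end{equation}
so it is also true for the next $j$. By \eqref{eq:exact}, $x_j$ is the exact projection of $d_j$ onto $\bigcap_i(C_i+u_i)$. Each $u_i$ changes by at most $\eta$ at a time, so $\|u_i\|\le t/(2\kappa)$ throughout the round. Lemma \ref{lem:sens}(3) gives
\begin{equation}\label{eq:half}
\|x_j-P_C(d_j)\|\le t/2.
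\end{equation}
Since $d_{n+1}=d$, the case $j=n+1$ completes the induction.

We now count cycles. With $\theta=2^{j-n-1}\le1$, the point $d_j$ is within $t$ of $x^*+\theta(d-x^*)$, whose projection onto $C$ is $x^*$. So $\|P_C(d_j)-x^*\|\le t$, and \eqref{eq:half} gives $\|x_j-z_n\|\le5t/2$.

For $j=0$, line 05 starts with dual value $\frac12\dist(d_0,C)^2\le2t^2$. For $j\ge1$, we have $d_j=2d_{j-1}-z_n$, so line 05 starts at the primal point $2x_{j-1}-z_n$. The doubled vectors $y_i$ are still normal to the shifted sets at $x_{j-1}$. Lemma \ref{lem:eb}(1), applied to the shifted problem, bounds the starting dual value by $\frac12\|x_{j-1}-z_n\|^2\le25t^2/8$.

By \eqref{eq:dec}, every cycle in line 05 except the last lowers the dual value by more than $\eta^2/(4w)$. So line 05 takes at most $1+50w\kappa^2(n+2)^2$ cycles, and round $n$ takes at most $51w\kappa^2(n+2)^3$. Summing over the rounds gives the stated count.

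Finally, take $y$ and the $u_i$ at the end of round $n$, and let $T=\bigcup_i\{r\in I_i:z_{n+1}-u_i\in H_r\}$. By \eqref{eq:exact}, $y$ is supported on $T$, and $\res_T(z_{n+1})\le t/(2\kappa)$. Also $x(y)=z_{n+1}$. If $t\le\sigma/\sqrt w$, then Lemma \ref{lem:eb}(3) gives $v(y)\le t^2/8<\sigma^2/(4w)$.
\end{proof}

\begin{thebibliography}{BBHK20}
\bibitem[BBHK20]{BBHK20} H.H. Bauschke, R.S. Burachik, D.B. Herman and C.Y. Kaya, \emph{On Dykstra's algorithm: finite convergence, stalling, and the method of alternating projections}, Optim. Lett. 14 (2020), 1975--1987.
\bibitem[BT13]{BT13} A. Beck and L. Tetruashvili, \emph{On the convergence of block coordinate descent type methods}, SIAM J. Optim. 23 (2013), 2037--2060.
\bibitem[BD86]{BD86} J.P. Boyle and R.L. Dykstra, \emph{A method for finding projections onto the intersection of convex sets in Hilbert spaces}, Advances in Order Restricted Statistical Inference, Springer, 1986, 28--47.
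\bibitem[CP15]{CP15} A. Chambolle and T. Pock, \emph{A remark on accelerated block coordinate descent for computing the proximity operators of a sum of convex functions}, SMAI J. Comput. Math. 1 (2015), 29--54.
\bibitem[CHTV24]{CHTV24} R. Cole, C. Hertrich, Y. Tao and L.A. V\'egh, \emph{A first order method for linear programming parameterized by circuit imbalance}, Proc. IPCO, 2024.
\bibitem[DH94]{DH94} F. Deutsch and H. Hundal, \emph{The rate of convergence of Dykstra's cyclic projections algorithm: the polyhedral case}, Numer. Funct. Anal. Optim. 15 (1994), 537--565.
\bibitem[DILY26]{DILY26} M. D\'iaz, P. Izquierdo Lehmann, H. Lu and J. Yang, \emph{Active set identification and rapid convergence for degenerate primal-dual problems}, arXiv:2602.10436.
\bibitem[Dyk83]{Dyk83} R.L. Dykstra, \emph{An algorithm for restricted least squares regression}, J. Amer. Statist. Assoc. 78 (1983), 837--842.
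\bibitem[FHHT07]{FHHT07} J. Friedman, T. Hastie, H. H\"ofling and R. Tibshirani, \emph{Pathwise coordinate optimization}, Ann. Appl. Stat. 1 (2007), 302--332.
\bibitem[GM89]{GM89} N. Gaffke and R. Mathar, \emph{A cyclic projection algorithm via duality}, Metrika 36 (1989), 29--54.
\bibitem[Han88]{Han88} S.-P. Han, \emph{A successive projection method}, Math. Program. 40 (1988), 1--14.
\bibitem[Hof52]{Hof52} A.J. Hoffman, \emph{On approximate solutions of systems of linear inequalities}, J. Res. Nat. Bur. Standards 49 (1952), 263--265.
\bibitem[IDP90]{IDP90} A.N. Iusem and A.R. De Pierro, \emph{On the convergence properties of Hildreth's quadratic programming algorithm}, Math. Program. 47 (1990), 37--51.
\bibitem[LY23]{LY23} H. Lu and J. Yang, \emph{On the geometry and refined rate of primal-dual hybrid gradient for linear programming}, arXiv:2307.03664.
\bibitem[LT93]{LT93} Z.-Q. Luo and P. Tseng, \emph{Error bounds and convergence analysis of feasible descent methods: a general approach}, Ann. Oper. Res. 46 (1993), 157--178.
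\bibitem[Mes96]{Mes96} R. Meshulam, \emph{On products of contractions}, Discrete Math. 154 (1996), 307--310.
\bibitem[NLS17]{NLS17} J. Nutini, I. Laradji and M. Schmidt, \emph{Let's make block coordinate descent converge faster}, arXiv:1712.08859.
\bibitem[Pan16]{Pan16} C.H.J. Pang, \emph{The supporting halfspace-quadratic programming strategy for the dual of the best approximation problem}, arXiv:1601.01174.
\bibitem[Pan17]{Pan17} C.H.J. Pang, \emph{Nonasymptotic and asymptotic linear convergence of an almost cyclic SHQP Dykstra's algorithm for polyhedral problems}, arXiv:1707.03081.
\bibitem[Par27]{Par27} J. Park, \emph{A sharp convergence estimate for successive subspace correction methods for composite quadratic optimization}, arXiv:2612.49630.
\bibitem[Per02]{Per02} C. Perkins, \emph{A convergence analysis of Dykstra's algorithm for polyhedral sets}, SIAM J. Numer. Anal. 40 (2002), 792--804.
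\bibitem[Tib17]{Tib17} R.J. Tibshirani, \emph{Dykstra's algorithm, ADMM, and coordinate descent: connections, insights, and extensions}, arXiv:1705.04768.
\bibitem[VY96]{VY96} S.A. Vavasis and Y. Ye, \emph{A primal-dual interior point method whose running time depends only on the constraint matrix}, Math. Program. 74 (1996), 79--120.
\bibitem[VK25]{VK25} C. Vestini and I. Kempf, \emph{Fast-forwarding stalling in Dykstra's algorithm}, arXiv:2511.18132.
\bibitem[WL14]{WL14} P.-W. Wang and C.-J. Lin, \emph{Iteration complexity of feasible descent methods for convex optimization}, J. Mach. Learn. Res. 15 (2014), 1523--1548.
\bibitem[WP24]{WP24} X. Wang and T.K. Pong, \emph{Convergence rate analysis of a Dykstra-type projection algorithm}, SIAM J. Optim. 34 (2024); arXiv:2301.03026.
\bibitem[XZ13]{XZ13} L. Xiao and T. Zhang, \emph{A proximal-gradient homotopy method for the sparse least-squares problem}, SIAM J. Optim. 23 (2013), 1062--1091.
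\bibitem[Yen95]{Yen95} N.D. Yen, \emph{Lipschitz continuity of solutions of variational inequalities with a parametric polyhedral constraint}, Math. Oper. Res. 20 (1995), 695--708.
\bibitem[Yun14]{Yun14} S. Yun, \emph{On the iteration complexity of cyclic coordinate gradient descent methods}, SIAM J. Optim. 24 (2014), 1567--1580.
\end{thebibliography}

\end{document}
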